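# A Short Proof of the Error Bounds for Score-Based Bayesian Cramér–Rao Bound Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scope Crafts, Zhang and Zhao estimate the Bayesian Cramér–Rao bound (CRB) from prior samples by score matching. They give finite-sample guarantees for parametric models and for neural networks. We prove these guarantees by a shorter argument that uses only textbook inequalities. For networks, one telescoping identity handles the output and its divergence together, so no products of Jacobians need to be covered. The parametric bounds are recovered as stated. The network bounds are false as printed; we identify the necessary corrections and prove sharper versions of the corrected statements.

## I. Introduction

The Bayesian CRB limits the mean square error attainable in a Bayesian estimation problem [2]. Evaluating it requires the score of the prior, which in practice may be known only through samples. Scope Crafts, Zhang and Zhao [1] fit this score by score matching [3] and insert the fit into an empirical information matrix. Their main results bound the errors of that matrix and of its inverse: Theorems 3 and 4 for parametric models, and Theorems 8 and 9 for neural networks. This paper gives a simpler proof of these results.

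### A. Earlier Analyses

The four theorems rest on ten lemmas, two corollaries and five intermediate theorems. The parametric analysis in [1] uses entropy integrals, following [4], and the shell decomposition of [11]. The network analysis imports a Talagrand-type inequality [10] and two covering results of Bartlett, Foster and Telgarsky [9]. It then covers, in turn, the outputs, the preactivations, the activation Jacobians, their products with the weights, and the product over all layers.

Related work studies the statistical efficiency of score matching [5], unknown likelihoods [6], and latent-space CRB estimation [7]. Faster score matching rates are proved in [8] under structural assumptions on the prior, using covers that count parameters. We know of no other proof of the width-logarithmic bounds of [1].

### B. Contributions

The simplification has three parts.

1. **One identity for the whole network loss.** We subtract the divergence at the origin, which does not affect the empirical process, and replace the weights one layer at a time. The error at each layer is controlled by a linear map of the weight change, and the remainder is an ordinary linear model.
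2. **Direct control of the in-sample score error.** This is the only score error that the estimator sees. Its expectation is bounded by subtracting a quadratic from the loss, after which Markov's inequality replaces Talagrand's.
3. **No entropy calculation in the parametric case.** One Gaussian comparison and one integral give the rate.

Several ideas are borrowed. Choosing nets successively, with errors allocated by a $2/3$ power, is from [9]. Layerwise perturbation also appears in [12], and covers of computations involving Jacobians appear in [13]. Subtracting a quadratic is the offset device of [14]. Our integral is a continuous form of the peeling in [11, Thm. 3.2.5]. The final matrix inversion is as in [1].

Theorems 3 and 4 of [1] are proved without change. Theorems 8 and 9 need a transposed norm, an unsimplified factor, and the positive part of a logarithm. Remark 2 specifies these corrections, and the Appendix shows that the printed statement fails without the first two.

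### C. Organization

Section II collects background, and Section III reduces the problem to score estimation. Sections IV and V treat the two regimes. Section VI concludes. No proof depends on the Appendix.

## II. Background and Preliminaries

### A. Notation

We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm and $\|\cdot\|_\sigma$ for the spectral norm. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. Throughout, $0<\epsilon<1$ and $m(t)=\max\{t,t^2\}$.

The samples $x_1,\dots,x_N\in\mathbb R^D$ are i.i.d. from the prior $p$, and $X=[x_1,\dots,x_N]$. Put
$$\mathbb E_Nf=\frac1N\sum_if(x_i),\qquad \|f\|_N^2=\mathbb E_N\|f\|_2^2,\qquad \mathcal F|_X=\{(f(x_i))_{i\le N}:f\in\mathcal F\}.$$
For bounded $A\subset\mathbb R^n$, let $\mathcal N(A,\delta)$ be its Euclidean covering number. Its Gaussian width is $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, where $g$ is standard normal.

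### B. The Bayesian CRB and Score Matching

Let $s_0=\nabla\log p$, and let
$$J_F(x)=\mathbb E_{y|x}\big[\nabla_x\log p(y|x)\,\nabla_x\log p(y|x)^T\big].$$
The Bayesian information and the Bayesian CRB are $J_B=J_P+J_D$ and $V_B=J_B^{-1}$, where $J_P=\mathbb E\,s_0s_0^T$ and $J_D=\mathbb E\,J_F$. Set $\mu_P^2=\operatorname{tr}J_P$.

For a score model $\{s_\theta:\theta\in\Theta\}$, define
$$\mathcal L(\theta)=\tfrac12\mathbb E\|s_\theta-s_0\|_2^2,\qquad \ell_\theta=\operatorname{tr}\nabla s_\theta+\tfrac12\|s_\theta\|_2^2 .$$
Let $\theta^*$ minimize $\mathcal L$, and write $\mathcal L^*=\mathcal L(\theta^*)$ and $s_*=s_{\theta^*}$. From the setting of [1, Sec. II] we need only the following.

**Assumption II.1 (Regularity).** The matrix $J_B$ is finite and invertible, and Hyvärinen's identity holds: $\mathcal L(\theta)-\mathbb E\ell_\theta$ does not depend on $\theta$.

### C. Standard Inequalities

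The following facts can be found in the textbooks [15]–[17].

**(F1) Symmetrization.** For a class $\mathcal F$ of integrable functions,
$$\mathbb E\sup_{f\in\mathcal F}(\mathbb E-\mathbb E_N)f\le\sqrt{2\pi}\,N^{-1}\,\mathbb E\,w(\mathcal F|_X).$$

**(F2) Sudakov–Fernique.** If $\Phi$ is $a$-Lipschitz on $A$, then $w(\Phi(A))\le a\,w(A)$.

**(F3) Sudakov.** The set $A$ contains a $\delta$-net of log-cardinality $\lesssim w(A)^2/\delta^2$.

**(F4) Dudley.** If $A\subset\mathbb R^n$ has diameter at most $\Delta$, then for every $\alpha>0$,
$$w(A)\lesssim\alpha\sqrt n+\int_\alpha^{\max\{\alpha,\Delta\}}\sqrt{\log\mathcal N(A,\delta)}\,d\delta .$$

**(F5) Bernstein.** If $\xi_i\ge0$ are i.i.d. and $\mathbb Ee^{\xi_1/a}\le2$, then $|N^{-1}\sum_i\xi_i-\mathbb E\xi_1|\lesssim a\,m(\sqrt{t/N})$ with probability at least $1-2e^{-t}$.

## III. The Estimator

Given fitted parameters $\hat\theta$, put $\hat s=s_{\hat\theta}$. The estimator of [1] is
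$$\hat J_B=\mathbb E_N\hat s\hat s^T+\hat J_D,\qquad \hat J_D=\frac1N\sum_i\hat J_F(x_i),\qquad \hat V_B=\hat J_B^\dagger .$$
Here $\hat J_F(x_i)$ is either $J_F(x_i)$ or its Monte Carlo approximation from $M$ independent draws of $y$ given $x_i$. Assumption II.1 and the next two assumptions are in force throughout.

**Assumption III.1 (Optimization).** $\mathbb E_N\ell_{\hat\theta}\le\mathbb E_N\ell_{\theta^*}$.

**Assumption III.2 (Sub-Gaussian Scores).** For every unit vector $u$,
$$\mathbb Ee^{\langle u,s_0(x)\rangle^2/C_P^2}\le2,\qquad \mathbb Ee^{\langle u,\nabla_x\log p(y|x)\rangle^2/C_D^2}\le2 .$$

Both constants appear in all four bounds of [1], so their finiteness is no restriction. Define
$$\zeta=(C_P^2+C_D^2)\,m\Big(\sqrt{\tfrac{D+\log(1/\epsilon)}N}\Big),\qquad \Gamma(a)=a+\mu_P\sqrt a .$$

**Lemma 1.** *With probability at least $1-\epsilon/4$, simultaneously for all vector fields $s$,*
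$$\|\mathbb E_Nss^T+\hat J_D-J_B\|_\sigma\lesssim\zeta+\Gamma\big(\mathcal L^*/\epsilon+\|s-s_*\|_N^2\big).$$

*Proof.* For unit $u$, Jensen's inequality gives $\mathbb E\exp(u^T\hat J_F(x_i)u/C_D^2)\le2$ for either form of $\hat J_F$. Take a $1/4$-net of the unit sphere with at most $9^D$ points. The spectral norm of a symmetric matrix $A$ is at most twice the maximum of $|u^TAu|$ on this net. Thus (F5), with $t=D\log9+\log(32/\epsilon)$, gives
$$\|\mathbb E_Ns_0s_0^T-J_P\|_\sigma+\|\hat J_D-J_D\|_\sigma\le C\zeta$$
except with probability $\epsilon/8$. By Markov's inequality, $\|s_*-s_0\|_N^2\le16\mathcal L^*/\epsilon$ except with probability $\epsilon/8$.

Suppose both bounds hold, and let $r=\|s-s_0\|_N$. For unit $u$, Cauchy–Schwarz gives
$$|\mathbb E_N\langle u,s\rangle^2-\mathbb E_N\langle u,s_0\rangle^2|\le r^2+2r(\mu_P^2+C\zeta)^{1/2}\le2r^2+2\mu_Pr+C\zeta .$$
Finally, $r^2\le2\|s-s_*\|_N^2+32\mathcal L^*/\epsilon$. ∎

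**Lemma 2.** *If $\|\hat J_B-J_B\|_\sigma\le1/(2\|V_B\|_\sigma)$, then $\|\hat V_B-V_B\|_\sigma\le2\|V_B\|_\sigma^2\|\hat J_B-J_B\|_\sigma$.*

*Proof.* The hypothesis gives $\hat J_B\succeq J_B/2$, so $\hat J_B$ is invertible and $\|\hat V_B\|_\sigma\le2\|V_B\|_\sigma$. Now use $\hat V_B-V_B=\hat V_B(J_B-\hat J_B)V_B$. ∎

## IV. Convergence in the Classical Regime

This section uses the following hypotheses from [1].

**Assumption IV.1 (Compactness and Lipschitz Continuity).** The set $\Theta\subset\mathbb R^P$ is compact. The maps $\theta\mapsto\nabla s_\theta(x)$ and $\theta\mapsto s_\theta(x)s_\theta(x)^T$ are Lipschitz in $\|\cdot\|_2$, with square-integrable constants $L_1(x)$ and $L_2(x)$.

**Assumption IV.2 (Local Quadratic Growth).** For some $\lambda,\eta>0$ and all $\theta\in\Theta$,
$$\mathcal L(\theta)-\mathcal L^*\ge\lambda\min\{\|\theta-\theta^*\|_2,\eta\}^2.$$

### A. Score Matching Convergence Rate

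Consider the nonnegative, nondecreasing random function
$$\omega(\delta)=\sup_{\theta\in\Theta,\ \|\theta-\theta^*\|_2\le\delta}(\mathbb E-\mathbb E_N)(\ell_\theta-\ell_{\theta^*}).$$

**Lemma 3.** *With $C_\theta^2=2\pi D\,\mathbb E(L_1+L_2/2)^2$ and $C_S=C_\theta\sqrt P\operatorname{diam}\Theta$,*
$$\mathbb E\,\omega(\delta)\le N^{-1/2}\min\{C_\theta\sqrt P\,\delta,\;2C_S\}.\tag{1}$$

*Proof.* Since $\ell_\theta=\operatorname{tr}(\nabla s_\theta+s_\theta s_\theta^T/2)$, the map $\theta\mapsto(\ell_\theta(x_i))_i$ has Lipschitz constant at most $[ND\,\mathbb E_N(L_1+L_2/2)^2]^{1/2}$. A ball of radius $\delta$ in $\mathbb R^P$ has width at most $\delta\sqrt P$. Now (F1), (F2) and Jensen's inequality give the first bound. Taking $\delta=\operatorname{diam}\Theta$ gives the second. ∎

Only (1) is used below. The constants called $C_\theta$ and $C_S$ in [1] satisfy (1) by their definitions, so our results also hold with those constants.

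**Theorem 1.** *If $N\ge N'=16C_S^2/(\epsilon^2\lambda^2\eta^4)$, then for every $t>0$,*
$$\mathbb P\big[\|\hat\theta-\theta^*\|_2>t\big]\le\frac\epsilon2+\frac{2C_\theta\sqrt P}{\lambda t\sqrt N}.$$

*Proof.* Let $r=\|\hat\theta-\theta^*\|_2$. Assumptions III.1 and IV.2 give $\omega(r)\ge\lambda\min\{r,\eta\}^2$.

If $r\ge\eta$, then $\omega(\infty)\ge\lambda\eta^2$. By (1) and Markov's inequality, this has probability at most $\epsilon/2$.

If $t<r<\eta$, then
$$\int_t^\infty\frac{\omega(\delta)}{\delta^3}\,d\delta\ge\lambda r^2\int_r^\infty\frac{d\delta}{\delta^3}=\frac\lambda2 .$$
The left side has mean at most $C_\theta\sqrt P/(t\sqrt N)$, so Markov's inequality finishes the proof. ∎

### B. Bayesian CRB Bounds

Let $\mu_{\rm Lip}$ and $\sigma_{\rm Lip}^2$ be the mean and variance of $L_2(x)$.

**Theorem 2** (Theorems 3 and 4 of [1]). *For $N\ge N'$, with probability at least $1-\epsilon$,*
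$$\|\hat J_B-J_B\|_\sigma\lesssim\zeta+\frac{C_\theta\sqrt P}{\epsilon\lambda\sqrt N}\Big(\mu_{\rm Lip}+\frac{\sigma_{\rm Lip}}{\sqrt{\epsilon N}}\Big)+\frac{\mathcal L^*+\mu_P\sqrt{\mathcal L^*}}\epsilon.\tag{2}$$
*If $\mathcal L^*=0$, there is a constant $C_V$, independent of $N$ and $\epsilon$, with the following property. For $N\ge C_V\max\{D+\log(1/\epsilon),\epsilon^{-2}\}$, with probability at least $1-\epsilon$, the bound (2) also holds for $\|\hat V_B-V_B\|_\sigma/\|V_B\|_\sigma^2$.*

*Proof.* By Assumption IV.1,
$$\|\mathbb E_N(\hat s\hat s^T-s_*s_*^T)\|_\sigma\le\|\hat\theta-\theta^*\|_2\;\mathbb E_NL_2 .$$
Theorem 1 bounds the first factor by $16C_\theta\sqrt P/(\epsilon\lambda\sqrt N)$ except with probability $5\epsilon/8$. Chebyshev's inequality bounds the second by $\mu_{\rm Lip}+\sigma_{\rm Lip}\sqrt{8/(\epsilon N)}$ except with probability $\epsilon/8$. Lemma 1 with $s=s_*$ now gives (2).

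If $\mathcal L^*=0$ and $C_V$ is large, then $N\ge N'$ and the right side of (2) is $O(C_V^{-1/2})$, uniformly in $N$ and $\epsilon$. Hence Lemma 2 applies. ∎

## V. Convergence with Neural Network Models

We now replace Assumptions IV.1 and IV.2 by the following.

**Assumption V.1 (Model Structure).** The model is $s_\theta=h_L$, where $h_0(x)=x$ and $h_l=\sigma_l(W_lh_{l-1})$. Each $\sigma_l:\mathbb R^{d_l}\to\mathbb R^{d_l}$ is $\rho_l$-Lipschitz and vanishes at $0$. Its Jacobian has spectral norm at most $f_l$ and is $\tau_l$-Lipschitz in $\|\cdot\|_2$. Here $d_0=d_L=D$, and we put $d=\max_ld_l$.

**Assumption V.2 (Bounded Support).** $\|x\|_2\le T$ on the support of $p$.

**Assumption V.3 (Bounded Weights).** The parameter space is $\Theta=\prod_l\mathcal W_l$, and each $W\in\mathcal W_l$ satisfies $\|W\|_\sigma\le c_l$ and $\sum_j\|W_{j,:}\|_2\le b_l$.

Write
$$\Lambda_l=\prod_{j\le l}\rho_jc_j,\qquad\Lambda=\Lambda_L,\qquad\beta_l=\frac{b_l}{c_l},\qquad S_l=\sum_{j\le l}\beta_j^{2/3},\qquad\pi_l=\prod_{j\ne l}f_jb_j .$$
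The bounds of [1] are expressed through the following two quantities (see Remark 2 concerning $\Pi$):
$$B=\tfrac12T^2\Lambda^2+\prod_lf_lb_l,\qquad R=\|X\|_2^2\log(2d^2)\big(16D\bar\alpha^2\Pi+4T^2\Lambda^4S_L^3\big).$$
Here $\Pi=\sum_l\pi_l^2$, $\bar\alpha=\sum_la_l$ and $a_l=\Lambda_{l-1}c_l\tau_l(c_l^2S_l^3+b_l^2)^{1/2}$.

We may assume $\rho_l\le f_l$ and $c_l\le b_l$. Indeed, replacing $\rho_l$ by $\min\{\rho_l,f_l\}$ and $c_l$ by $\min\{c_l,b_l\}$ preserves the assumptions. It does not increase $B$ or $R$, because $(c_1\cdots c_l)^{2/3}S_l$ is nondecreasing in each $c_j$.

Our proof produces a smaller complexity, defined by
$$t_l=\frac{\tau_lc_l\Lambda_{l-1}}{\rho_l},\quad v_l=\sum_{j\ge l}t_j,\quad\gamma_l=T\Lambda+\sqrt D\,v_l,\quad\kappa=\Lambda\sqrt{\log(2d)}\,\Big(\sum_l(\beta_l\gamma_l)^{2/3}\Big)^{3/2}.$$
Finally, let
$$\psi(a)=\frac aN\log\Big(e+\frac{BN}a\Big),\qquad Q=\psi(\kappa\|X\|_2).$$
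The function $\psi$ is increasing and concave, with $\psi(0)=0$. It also increases with $B$.

### A. Score Matching Convergence Rate

The next lemma is the core of the network analysis.

**Lemma 4.** *Suppose that each $q(x,\cdot)$ is $T\Lambda$-Lipschitz on the ball $\{\|z\|_2\le T\Lambda\}$. Let $\mathcal F$ consist of the functions*
$$F_\theta(x)=q(x,s_\theta(x))+\operatorname{tr}[\nabla s_\theta(x)-\nabla s_\theta(0)],\qquad\theta\in\Theta .$$
*Then $w(\mathcal F|_X)\lesssim NQ$.*

*Proof.* Replace $W_l$ by $W_l/c_l$, $\sigma_l(z)$ by $\sigma_l(c_l\Lambda_{l-1}z)/\Lambda_l$, and $q(x,z)$ by $q(x,\Lambda z)/\Lambda$. This divides $F_\theta$ by $\Lambda$. After the rescaling:

- every $W_l$ and $\sigma_l$ is $1$-Lipschitz;
- the row norms of $W_l$ sum to at most $\beta_l$;
- $\nabla\sigma_l$ is $t_l$-Lipschitz;
- $q(x,\cdot)$ is $T\Lambda$-Lipschitz on the ball of radius $T$.

*Step 1: Telescoping.* Fix $\theta=(W_l)$, $\theta'=(W_l')$ and an input $x$. Let $h_l'$ be the layer outputs under $\theta'$. They satisfy $\|h_l'\|_2\le\|x\|_2$, $\|\nabla h_l'\|_\sigma\le1$ and $\|\nabla h_l'\|_2\le\sqrt D$.

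Define the upper parts of the network $\theta$ by
$$u_{L+1}=\mathrm{id},\qquad W_{L+1}=I,\qquad u_l(z)=u_{l+1}(W_{l+1}\sigma_l(z)).$$
Each $u_l$ is $1$-Lipschitz and fixes $0$. By the chain rule and downward induction, $\nabla u_l$ is $v_l$-Lipschitz. Put
$$H_l(W)=q\big(x,u_l(Wh'_{l-1})\big)+\operatorname{tr}\Big[\big(\nabla u_l(Wh'_{l-1})-\nabla u_l(0)\big)W\nabla h'_{l-1}\Big].$$
Then $H_1(W_1)=F_\theta(x)$ and $H_{L+1}(I)=q(x,s_{\theta'}(x))$. Also put
$$A_l=\nabla u_{l+1}(0)W_{l+1},\qquad\Phi_l(x)=\big(\nabla\sigma_l(W_l'h'_{l-1})-\nabla\sigma_l(0)\big)W_l'\nabla h'_{l-1}.$$
The chain rule gives
$$\begin{aligned}\nabla u_l(W_l'h'_{l-1})\,W_l'\nabla h'_{l-1}&=\nabla u_{l+1}(W_{l+1}h_l')\,W_{l+1}\nabla h_l',\\ \nabla u_l(0)\,W_l'\nabla h'_{l-1}&=A_l(\nabla h_l'-\Phi_l).\end{aligned}$$
Subtracting and taking traces shows that $H_l(W_l')=H_{l+1}(W_{l+1})+\operatorname{tr}(A_l\Phi_l)$. Summing over $l$ yields
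$$F_\theta(x)=q(x,s_{\theta'}(x))+\sum_{l=1}^L\operatorname{tr}\big(A_l\Phi_l(x)\big)+\sum_{l=1}^L\big[H_l(W_l)-H_l(W_l')\big].\tag{3}$$

Let $\Delta_l=W_l-W_l'$. In the trace defining $H_l$, change first the argument of $\nabla u_l$ and then the explicit factor $W$. Together with the Lipschitz bound on $q$, this gives
$$\begin{aligned}|H_l(W_l)-H_l(W_l')|&\le(T\Lambda+\sqrt D\,v_l)\|\Delta_lh'_{l-1}\|_2+v_l\|x\|_2\|\Delta_l\nabla h'_{l-1}\|_2\\&\le\sqrt2\,\gamma_l\|\Delta_lY_l(x)\|_2,\end{aligned}\tag{4}$$
where $Y_l(x)=\big[h'_{l-1},\;D^{-1/2}\|x\|_2\nabla h'_{l-1}\big]$. The concatenation $Y_l=[Y_l(x_1),\dots,Y_l(x_N)]$ satisfies $\|Y_l\|_2\le\sqrt2\|X\|_2$. It depends on the weights only through $W_1',\dots,W'_{l-1}$.

*Step 2: Two linear classes.* Put
$$k_l=\beta_l\gamma_l\|X\|_2\sqrt{\log(2d)},\qquad K=\Big(\sum_lk_l^{2/3}\Big)^{3/2}=\kappa\|X\|_2/\Lambda.$$
For a fixed nonzero matrix $Y$ and a standard normal $g$, the ratio $\|Yg\|_2^2/\|Y\|_2^2$ is a convex combination of $\chi_1^2$ variables. Hence $\mathbb E\exp(\|Yg\|_2^2/(4\|Y\|_2^2))\le\sqrt2$. For $d$ such vectors $g_j$, Jensen's inequality gives $\mathbb E\max_j\|Yg_j\|_2^2\le4\|Y\|_2^2\log(2d)$. By the bound on the row norms,
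$$w\big(\{\gamma_lWY_l:W\in\mathcal W_l\}\big)\le\gamma_l\beta_l\,\mathbb E\max_{j\le d_l}\|Y_lg_j\|_2\lesssim k_l.\tag{5}$$

In the middle term of (3), $A_l$ does not depend on $x$ and satisfies $\|A_l\|_2\le\sqrt D$. The function $\Phi_l$ is determined by $\theta'$ and satisfies $\|\Phi_l(x)\|_2\le t_l\|x\|_2$. For fixed $\theta'$, the sample values of this term therefore range over a set of width at most
$$\sqrt D\sum_l\mathbb E\Big\|\sum_ig_i\Phi_l(x_i)\Big\|_2\le\sqrt D\,v_1\|X\|_2\lesssim K,\tag{6}$$
where the $g_i$ are now independent standard normal scalars.

*Step 3: Counting.* Given $\delta>0$, set $\delta_l=\delta(k_l/K)^{2/3}$, so that $\sum_l\delta_l=\delta$. Choose $W_1',\dots,W_L'$ in this order. Once the earlier choices are fixed, (5) and (F3) supply a list of at most $\exp(Ck_l^2/\delta_l^2)$ matrices in $\mathcal W_l$. For every $W_l$, some $W_l'$ on that list satisfies $\gamma_l\|\Delta_lY_l\|_2\le\delta_l$.

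By (4), the sample vector of the last sum in (3) then has norm at most $\sqrt2\,\delta$. For each resulting $\theta'$, use (6) and (F3) to take a $\delta$-net for the middle term. Altogether,
$$\log\mathcal N(\mathcal F|_X,3\delta)\lesssim\sum_l\frac{k_l^2}{\delta_l^2}+\frac{K^2}{\delta^2}=\frac{2K^2}{\delta^2}.$$

Undoing the rescaling gives $\log\mathcal N(\mathcal F|_X,\delta)\lesssim\kappa^2\|X\|_2^2/\delta^2$. In the chain-rule formula for $\nabla s_\theta$, split the factor $W_1$ into its rows and use $\|W_l\|_\sigma\le b_l$ for the other weights. This gives $|\operatorname{tr}\nabla s_\theta|\le\prod_lf_lb_l$, so $\mathcal F|_X$ has diameter at most $4B\sqrt N$. Apply (F4) with $\alpha=\kappa\|X\|_2/\sqrt N$. ∎

We can now bound the in-sample error that appears in Lemma 1.

**Theorem 3.** *With probability at least $1-\epsilon/2$, we have $\|\hat s-s_*\|_N^2\lesssim(\mathcal L^*+Q)/\epsilon$.*

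*Proof.* Put
$$\tilde\ell_\theta=\ell_\theta-\tfrac14\|s_\theta-s_*\|_2^2,\qquad Z=\sup_\theta(\mathbb E-\mathbb E_N)(\tilde\ell_\theta-\ell_{\theta^*})\ge0.$$
Since $\frac14\mathbb E\|s_\theta-s_*\|_2^2\le\mathcal L(\theta)+\mathcal L^*$, every $\theta$ satisfies $\mathbb E(\tilde\ell_\theta-\ell_{\theta^*})\ge-2\mathcal L^*$. Evaluating at $\hat\theta$ and using Assumption III.1 gives
$$\tfrac14\|\hat s-s_*\|_N^2\le2\mathcal L^*+Z.\tag{7}$$

Take $q(x,z)=\frac12\|z\|_2^2-\frac14\|z-s_*(x)\|_2^2$. Its gradient in $z$ is $(z+s_*(x))/2$, so Lemma 4 applies. The functions $F_\theta$ and $\tilde\ell_\theta$ differ by a constant, which $\mathbb E-\mathbb E_N$ removes. With $\nu^2=\mathbb E\|X\|_2^2$, fact (F1) and the concavity of $\psi$ give
$$\mathbb EZ\lesssim\mathbb EQ\le\psi(\kappa\nu).$$

It remains to replace $\nu$ by $\|X\|_2$. We have $\mathbb E(\|X\|_2-\nu)^2\le\operatorname{var}(\|X\|_2^2)/\nu^2\le T^2$. By Markov's inequality, with probability at least $1-\epsilon/2$,
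$$Z\lesssim\psi(\kappa\nu)/\epsilon\qquad\text{and}\qquad\nu\le\|X\|_2+2T/\sqrt\epsilon .$$
If $\|X\|_2\ge T/\sqrt\epsilon$, then $\psi(\kappa\nu)\le3Q$, and (7) proves the claim. Otherwise, $\|s_\theta(x)\|_2\le\Lambda\|x\|_2$ and $T\Lambda^2\lesssim\kappa$ give directly
$$\|\hat s-s_*\|_N^2\le\frac{4\Lambda^2\|X\|_2^2}N\le\frac{4T\Lambda^2\|X\|_2}{N\sqrt\epsilon}\lesssim\frac Q\epsilon.\qquad∎$$

**Remark 1.** The population error is not needed for the CRB bounds, but Lemma 4 controls it too. Take $q(x,z)=\|z\|_2^2/2$ and define $Z$ using $\ell_\theta$, so that $\mathcal L(\hat\theta)-\mathcal L^*\le Z$. The variable $Z-\sqrt{2\pi}\,w(\mathcal F|_X)/N$ has nonpositive mean. Since $|F_\theta|\le2B$, changing one sample changes it by at most some $a\lesssim B/N$. By McDiarmid's inequality [16], it exceeds $a\sqrt{N\log(1/\epsilon)/2}$ with probability at most $\epsilon$. Thus, with probability at least $1-\epsilon$,
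$$\mathcal L(\hat\theta)-\mathcal L^*\lesssim Q+B\sqrt{\log(1/\epsilon)/N}.$$
With Lemma 5 and Remark 2, this recovers the intermediate Theorem 7 of [1] up to universal constants. We do not reproduce its numerical constants, whose derivation omits the factor $6$ in [1, Lemma 4].

### B. Bayesian CRB Bounds

We first compare our complexity with that of [1].

**Lemma 5.** $\kappa\|X\|_2\le\sqrt R$.

*Proof.* Since $\rho_jc_j\le f_jb_j$, the definitions give $\Lambda t_lS_l^{3/2}\le a_l\pi_l$. Subadditivity of $z^{2/3}$, followed by Hölder's inequality, yields
$$\begin{aligned}\sum_l(\Lambda\beta_l\gamma_l)^{2/3}&\le(T\Lambda^2)^{2/3}S_L+D^{1/3}\sum_l(\Lambda t_l)^{2/3}S_l\\&\le(T^2\Lambda^4S_L^3)^{1/3}+(D\bar\alpha^2\Pi)^{1/3}.\end{aligned}$$
Cube both sides and use $(a+b)^3\le4(a^3+b^3)$. ∎

Writing $\log_+=\max\{\log,0\}$, we conclude that
$$Q\le\psi(\sqrt R)\le2Q_R,\qquad Q_R=\frac{\sqrt R}N\Big(1+\log_+\frac{BN}{\sqrt R}\Big).$$

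**Theorem 4** (Theorems 8 and 9 of [1], corrected and sharpened). *For every $N$, with probability at least $1-\epsilon$,*
$$\|\hat J_B-J_B\|_\sigma\lesssim\zeta+\frac{\mathcal L^*+Q}\epsilon+\mu_P\sqrt{\frac{\mathcal L^*+Q}\epsilon},\tag{8}$$
*and in particular*
$$\|\hat J_B-J_B\|_\sigma\lesssim\zeta+\frac1\epsilon\Big(\mathcal L^*+\mu_P\sqrt{\mathcal L^*}+Q_R+\mu_P\sqrt{Q_R}\Big).\tag{9}$$
*If $\mathcal L^*=0$, there is a constant $C_{V'}$, independent of $N$ and $\epsilon$, with the following property. For $N\ge C_{V'}\max\{D+\log(1/\epsilon),\epsilon^{-4}\}$, with probability at least $1-\epsilon$, both bounds also hold for $\|\hat V_B-V_B\|_\sigma/\|V_B\|_\sigma^2$.*

*Proof.* Lemma 1 with $s=\hat s$ and Theorem 3 give (8). Then (9) follows from $Q\le2Q_R$.

For the last assertion, take $C_{V'}\ge1$. Since $\|X\|_2\le T\sqrt N$ and $1/\epsilon\le N^{1/4}$,
$$\frac Q\epsilon\le\frac{\kappa T}{N^{1/4}}\log\Big(e+\frac{B\sqrt N}{\kappa T}\Big),\qquad\zeta\le\frac{C_P^2+C_D^2}{\sqrt{C_{V'}}}.$$
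Because $N\ge C_{V'}$, both quantities tend to zero uniformly as $C_{V'}\to\infty$. Lemma 2 therefore applies for sufficiently large $C_{V'}$. ∎

The bound in [1] consists of (9) and four further nonnegative terms involving $\log(1/\epsilon)$. Our result also improves the dependence on depth. Whereas $R$ contains products of the $b_l$, the quantity $\kappa$ contains only products of spectral and Lipschitz bounds. Products of the $b_l$ enter $Q$ only inside the logarithm.

**Remark 2 (Corrections to the printed statement).** Theorem 4 departs from the text of [1] in three places.

1. *Rows and columns.* As defined in [1], $\|W\|_{2,1}$ sums column norms. The theorem of [9] invoked there requires a bound on $\|W^T\|_{2,1}$, which sums row norms, as in Assumption V.3. The column version is false (Example 1).
2. *The factor $\Pi$.* The proof of [1, Thm. 6] reaches $\Pi$ and then replaces it by $L\prod_lf_l^2b_l^2$. This is an upper bound when, for example, all $f_lb_l\ge1$. Whenever it is an upper bound, (9) holds with the printed $R$. In general the replacement makes the theorem false (Example 2).
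3. *The logarithm.* The printed factor $1+\log(BN/\sqrt R)$ can be negative and appears under a square root. We use $\log_+$, which changes nothing when $\sqrt R\le BN$.

## VI. Conclusions and Future Directions

In both regimes, the error bounds follow from a Gaussian width estimate and Markov's inequality. The parametric width comes from a Lipschitz comparison. The network width comes from identity (3), which reduces the score matching loss to linear classes.

We leave open whether the logarithm in $\psi$ can be removed. We also leave open whether column-norm constraints suffice for coordinatewise activations, since Example 1 uses the general nonlinearities allowed in [1].

## Appendix: Counterexamples for Remark 2

In both examples the prior is uniform on $(1,2)^D$. The observation $y$ is $x$ plus Gaussian noise, and $J_D$ is computed exactly. The model scores are smooth, have compact support in the cube, and include $0$. The regularity conditions of [1] hold, with the unbiased estimator $\hat x=y$.

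We have $s_0=s_*=0$ and $\mu_P=\mathcal L^*=0$. By taking the noise large, we may assume $C_P^2,C_D^2\le B$. Any parameter with $\mathbb E_N\ell_\theta\le0$ is an admissible $\hat\theta$ under [1, Assumption V.4]. We use the candidate constructed below when it is admissible, and the zero score otherwise.

Since $\|\hat s\|_N^2=\operatorname{tr}(\hat J_B-J_B)$, the printed Theorem 8 would imply, for fixed $D$ and with probability at least $1/2$,
$$\|\hat s\|_N^2=O\big(B/\sqrt N+\psi(\sqrt R)\big).\tag{10}$$

**Example 1 (Column norms).** Let $D=5$ and $N=n^5$. Fix a smooth vector field $\varphi$, compactly supported in $(0,1)^5$, with $I_\varphi=\int|\operatorname{div}\varphi|>0$. Divide the prior's cube into $N$ equal cells with lower corners $z_j$. For $\xi\in\{\pm1\}^N$, put
$$\varphi_j(x)=n^{-2}\varphi(n(x-z_j)),\qquad g_\xi(x)=n^{-1}\varphi(x-\mathbf 1)+\sum_j\xi_j\varphi_j(x).$$
These fields and their first two derivatives are bounded uniformly in $n$ and $\xi$.

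To realize them as networks, choose $2^N$ points $e_\xi$ in the unit ball of $\mathbb R^N$ at mutual distance at least $1/2$. Such points exist by a volume comparison. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1/25,\infty)$. Writing $x^{(1)}$ for the first coordinate, define
$$W_\xi x=(x,x^{(1)}e_\xi),\qquad\sigma_1(x,z)=\Big(\sum_\xi\chi\big(\|z/x^{(1)}-e_\xi\|_2^2\big)g_\xi(x),\;0\Big),$$
with $\sigma_1=0$ for $x$ outside the cube. Take $\mathcal W_1=\{0\}\cup\{W_\xi\}_\xi$, $W_2=[I_5,0]$ and $\sigma_2=\mathrm{id}$. The weight $W_\xi$ produces $g_\xi$.

The summands in $\sigma_1$ have disjoint supports and only five nonzero output coordinates, so $\rho_1,f_1,\tau_1=O(1)$. The column norms of each weight matrix sum to at most $6$, and $d=N+5$. Thus the right side of (10) is $O(N^{-1/2}\log^{3/2}N)$.

Choose $\xi_j$ opposite in sign to $\mathbb E_N\operatorname{div}\varphi_j$. Each cell contains exactly one sample with probability at least $1/e$, so $\sum_j|\mathbb E_N\operatorname{div}\varphi_j|$ has mean at least $I_\varphi/(en)$. Changing one sample changes this sum by $O(1/(nN))$, so it concentrates. Using also $\int\operatorname{div}\varphi=0$, the empirical loss of $g_\xi$ is at most
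$$-I_\varphi/(en)+O_{\mathbb P}\big(1/(n\sqrt N)\big)+O(n^{-2}).$$
This is negative with probability tending to one. However, $\|g_\xi\|_N^2$ is of order $n^{-2}=N^{-2/5}$, which contradicts (10).

**Example 2 (Replacing $\Pi$).** Let $D=L=1$ and $\mathcal W_1=\{0\}\cup[1,1.1]$. Fix a smooth nonzero $\chi$ supported in $[1.2,1.8]$, with $0\le\chi\le1$. For $\Omega\ge1$, put
$$\sigma_1(z)=\chi(z)\big(1+\Omega^{-1}\sin(\Omega z)\big).$$
All model constants except $\tau_1$ are bounded uniformly in $\Omega$.

Almost surely the samples are rationally independent. By Kronecker's theorem and compactness of the torus, there is a finite $U=U(X)$ such that every interval of length $U$ contains a $t$ with $\cos(tx_i)\le-3/4$ for all $i$. Choose such a $t\in[\Omega,\Omega+U]$ and take $W_1=t/\Omega$.

As $\Omega\to\infty$, we have $W_1\to1$, and the empirical loss is at most $\mathbb E_N[\chi'-\frac34\chi+\frac12\chi^2]+o(1)$. The bracket has mean at most $-\frac14\int\chi<0$. Hence, for large $N$ and then large $\Omega$, with probability at least $0.9$ this weight is admissible and $\|\hat s\|_N^2\ge\frac12\int\chi^2$.

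Now multiply the samples and the noise by $a$, and replace $\sigma_1(z)$ by $\sigma_1(z/a)/a$. The loss, $\|\hat s\|_N^2$, $B$, and the square root of the second term of $R$ all scale as $a^{-2}$. The square root of the first term of the printed $R$ is proportional to $\tau_1f_1\|X\|_2$, so it scales as $a^{-4}$. Letting $a\to\infty$ in (10) gives $\int\chi^2=O(N^{-1/2}\log N)$, which is false for large $N$.
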